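# Sharp Error Tolerances for Lagrangian Penalization Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrangian penalization splitting algorithm of Molinari and Peypouquet has two inexact proximal steps, one for the objective and one for the penalty. Its convergence theory imposes the same summability condition on both tolerances. We determine how far this condition can be relaxed, for convex problems with a saddle point in Hilbert spaces, a constant admissible step size and non-increasing tolerances. When errors are measured by approximate subdifferentials, the objective values of the iterates always converge to the optimum if, and only if, the two tolerances are $o((k\log k)^{-1/2})$ and $o(k^{-3/4}(\log k)^{-1/4})$, respectively. For approximate minimizers, the thresholds are $o(k^{-3/2})$ and $o(k^{-7/4})$. The two steps differ because errors in the penalty step raise the penalty multiplier, which amplifies later errors. We also find the exact thresholds for feasibility and for the averaged Lagrangian gap. The lower bounds come from explicit infinite-dimensional problems with adversarial errors.

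**Keywords** Convex programming · Inexact proximal steps · Lagrange multipliers · Penalization · Lower bounds

**Mathematics Subject Classification** 49M37 · 65K05 · 90C25

## 1 Introduction

This paper studies how accurately the subproblems of a splitting method must be solved. We consider the convex problem

$$\min\{f(x)+g(y):\ Ax+By\in C\},\tag{1}$$

where $f$ is smooth and $C$ is the zero set of a penalty $p$. The Lagrangian Penalization Splitting Algorithm (LaPSA) of Molinari and Peypouquet [1], which builds on [2,3], updates the weight of $p$ as a Lagrange multiplier. Its proximal steps on $g$ and $p$ have tolerances $\alpha_k$ and $\beta_k$. In [1], the iterates are shown to converge weakly, and the objective values to tend to the optimum, when both sequences lie in $\ell^1$ or in $\ell^{1/2}$, depending on the error criterion.

Summability assumptions of this kind go back to Rockafellar [4], and the two criteria are compared in [5,6]. For larger errors, the closest results are the following. Rasch and Chambolle [7] bound the *averaged* gap of inexact primal-dual methods. Bravo, Cominetti and Pavez-Signé [8], improving on [9], bound the *fixed-point residual* of averaged iterations with errors measured in norm. Their bounds correspond, in Theorem 2.1 below, to the sufficiency of the conditions on $\alpha_k$ in the last row and in the right half of the third row, respectively. Non-averaged objective values or gaps have been estimated for exact primal-dual splitting [10], for augmented Lagrangian methods with bounded domains and summable errors [11], and for Douglas–Rachford splitting with errors in the state update [12]. Residuals under random errors are treated in [13]. None of these works involves a penalty multiplier.

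Our aim is to find necessary and sufficient conditions on non-increasing tolerances, for a constant step size, and above all those that govern the objective values. The answer is not symmetric. With approximate minimizers, for instance, $(\alpha_k,\beta_k)=(k^{-8/5},0)$ guarantees convergence of the values. The choice $(0,k^{-8/5})$ allows them to be unbounded, although the infeasibility and the averaged gap still tend to zero. The proofs rest on three ideas:

– *Feedback through the penalty multiplier.* The effective error of an iteration is $\alpha_k+\tilde\nu_k\beta_k$, where $\tilde\nu_k$ is the predicted multiplier. Errors can make this multiplier grow, and it then admits larger errors.

– *Comparison at all dyadic lags.* We compare the sequence with its own shifts by $1,2,4,\dots$ steps. (All pairs of iterates are also used, differently, in [8].) Each lag costs one error term, which produces a logarithm. An analogous loss is known for the last iterate of the subgradient method [14].

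– *Storing and releasing errors.* Slow rotations are a classical source of lower bounds for splitting methods [15]. We excite rotations of different frequencies during disjoint periods, and make them hit a constraint together, in a direction where the objective is steep.

Section 2 states the main result and proves the upper bounds. Section 3 constructs the matching examples, and Sect. 4 discusses their scope. The longer computations are in the appendices.

## 2 Inexact Iterations

Let $X,Y,Z$ be real Hilbert spaces, and let $A:X\to Z$ and $B:Y\to Z$ be bounded linear operators. The function $f$ is convex with $L_f$-Lipschitz gradient, and $g$ is proper, convex and lower-semicontinuous. The penalty $p:Z\to\mathbb R_+$ is convex and $L_p$-Lipschitz, with $C=p^{-1}(0)$. Write $u=(x,y,z)$, $v=(\mu,\nu)\in Z\times\mathbb R$, $w=(u,v)$, and

$$F(u)=f(x)+g(y),\qquad Ku=Ax+By-z,\qquad \mathcal L(u,v)=F(u)+\langle\mu,Ku\rangle+\nu p(z).$$

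Given a saddle point $\bar w$ of $\mathcal L$, the gap is $D(u)=\mathcal L(u,\bar v)-\mathcal L(\bar u,\bar v)\ge0$. Recall that $q\in\partial_\alpha g(y)$ means $g(y')\ge g(y)+\langle q,y'-y\rangle-\alpha$ for all $y'$.

### 2.1 The Algorithm and Main Result

Fix $\lambda,\gamma,\delta>0$ and $w_0$. We use the norm $\|w\|^2=\|u\|^2+\gamma^{-1}\|\mu\|^2+\delta^{-1}\nu^2$ and its inner product. The parameter $s\in\{1,2\}$ distinguishes the two error criteria of [1]. For $k\ge1$, the iteration is as follows.

*Multiplier prediction:*

$$\tilde\mu_k=\mu_{k-1}+\gamma\lambda Ku_{k-1},\qquad \tilde\nu_k=\nu_{k-1}+\delta\lambda p(z_{k-1}).$$

*Primal update:* Set

$$x_k=x_{k-1}-\lambda(\nabla f(x_{k-1})+A^*\tilde\mu_k),\qquad \tilde y_k=y_{k-1}-\lambda B^*\tilde\mu_k,\qquad \tilde z_k=z_{k-1}+\lambda\tilde\mu_k.$$

– In LaPSA ($s=1$), choose $y_k$ and $z_k$ with

$$\frac{\tilde y_k-y_k}{\lambda}\in\partial_{\alpha_k}g(y_k),\qquad \frac{\tilde z_k-z_k}{\lambda\tilde\nu_k}\in\partial_{\beta_k}p(z_k).$$

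– In LaPSA\* ($s=2$), choose $y_k$ and $z_k$ that minimize, up to $\alpha_k$ and $\beta_k$ respectively,

$$g+\frac1{2\lambda}\|\cdot-\tilde y_k\|^2\qquad\text{and}\qquad p+\frac1{2\lambda\tilde\nu_k}\|\cdot-\tilde z_k\|^2.$$

*Multiplier correction:*

$$\mu_k=\mu_{k-1}+\gamma\lambda Ku_k,\qquad \nu_k=\nu_{k-1}+\delta\lambda p(z_k).$$

Any such sequence is called a *run*. Its averages are $\check u_k=\frac1k\sum_{i=1}^ku_i$.

**Hypothesis (H):**

(H1) $\mathcal L$ has a saddle point, and $\nu_0>0$.

(H2) The numbers $\lambda L_f+3\gamma\lambda^2\|A\|^2$, $\ 3\gamma\lambda^2\|B\|^2$ and $\lambda^2(3\gamma+\delta L_p^2)$ are less than $1$.

Condition (H2) says that the coefficients in [1, Lemma 2.1] are positive. Throughout the paper, $(\alpha_k)$ and $(\beta_k)$ are nonnegative and non-increasing.

**Theorem 2.1** *Fix $\lambda,\gamma,\delta>0$ with $3\gamma\lambda^2<1$, and non-increasing tolerances. A property in the table holds for all problems and runs satisfying* (H) *if, and only if, both tolerances satisfy the corresponding conditions.*

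| Property | LaPSA: $\alpha_k$ | LaPSA: $\beta_k$ | LaPSA\*: $\alpha_k$ | LaPSA\*: $\beta_k$ |
|---|---|---|---|---|
| $w_k$ converges weakly | $\ell^1$ | $\ell^1$ | $\ell^{1/2}$ | $\ell^{1/2}$ |
| $F(u_k)\to F(\bar u)$ | $o((k\log k)^{-1/2})$ | $o(k^{-3/4}(\log k)^{-1/4})$ | $o(k^{-3/2})$ | $o(k^{-7/4})$ |
| $p(Ax_k+By_k)\to0$ | $o(1/\log k)$ | $o((k\log k)^{-1/2})$ | $o(k^{-1})$ | $o(k^{-3/2})$ |
| $D(\check u_k)\to0$ | $o(1)$ | $o(k^{-1/2})$ | $o(k^{-1})$ | $o(k^{-3/2})$ |

Sufficiency in the first row is the result of [1]. The other rows follow from the matching rates in Theorems 2.2 and 3.1.

### 2.2 Convergence Analysis

Assume (H). In this section and in Appendices B and C, the constants implicit in $\lesssim$ and $O(\cdot)$ may depend on the problem and the run, but not on the indices. Increasing $\bar\nu$ preserves the saddle point property and does not decrease $D$, so we take $\bar\nu>0$.

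Write $\Delta a_k=a_k-a_{k-1}$ for any sequence, and set

$$d_k=\Delta w_k,\qquad \tilde w_k=(u_k,\tilde v_k),\qquad \varepsilon_k=\alpha_k+\tilde\nu_k\beta_k.$$

For $k\ge2$, the multiplier updates give

$$\Delta v_k=\lambda(\gamma Ku_k,\delta p(z_k)),\qquad \tilde v_k=v_k-\Delta^2v_k,\qquad \nu_0\le\nu_{k-1}\le\tilde\nu_k\le2\nu_{k-1}.\tag{2}$$

Moreover, there are $q_k\in\partial_{\alpha_k}g(y_k)$, $\xi_k\in\partial_{\beta_k}p(z_k)$ and $e_k$ such that

$$e_k-\frac{\Delta u_k}{\lambda}=(\nabla f(x_{k-1}),\,q_k,\,\tilde\nu_k\xi_k)+K^*\tilde\mu_k,\qquad \lambda\|e_k\|^2\le2(s-1)\varepsilon_k.\tag{3}$$

This is the definition if $s=1$, and a standard decomposition [5,6] if $s=2$. Indeed, let $y^e$ be the exact proximal point and $q_k=(\tilde y_k-y^e)/\lambda$. The suboptimality of $y_k$ equals

$$\big[g(y_k)-g(y^e)-\langle q_k,y_k-y^e\rangle\big]+\tfrac1{2\lambda}\|y_k-y^e\|^2.$$

Both terms are nonnegative, hence at most $\alpha_k$. We take $(y_k-y^e)/\lambda$ as the $y$-component of $e_k$, and treat $z$ in the same way. Note that $\|\xi_k\|\le L_p$.

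For $i\ge2$, and for $j\ge 1$, define

$$b_{ij}=p(z_j)-p(z_i)-\langle\xi_i,z_j-z_i\rangle+\beta_i\ge0,$$

$$\pi_{ij}=\Delta p(z_i)-\Delta p(z_j),\qquad \chi_{ij}=\big(\pi_{ij}^2-L_p^2\|\Delta z_i-\Delta z_j\|^2\big)_+.$$

**Lemma 2.1** *There is $\sigma\in(0,1/2]$ such that, for $i,j\ge2$,*

$$\begin{aligned}&\|w_i-w_j\|^2-\|w_{i-1}-w_{j-1}\|^2+\sigma\|d_i-d_j\|^2+2\lambda\nu_0(b_{ij}+b_{ji})\\&\qquad\le2\lambda(\varepsilon_i+\varepsilon_j)+2\lambda\langle e_i-e_j,u_i-u_j\rangle+2\delta\lambda^2\chi_{ij},\end{aligned}\tag{4}$$

$$\|w_i-\bar w\|^2-\|w_{i-1}-\bar w\|^2+\sigma\|d_i\|^2\le2\lambda\varepsilon_i+2\lambda\|e_i\|\,\|w_i-\bar w\|.\tag{5}$$

The proof is in Appendix B. The estimates below involve

$$\rho_k=1+\Big(\sum_{i\le k}\alpha_i^{1/s}\Big)^{s/2}+\Big(\sum_{i\le k}\beta_i^{1/s}\Big)^{s},\qquad \tau_k=\begin{cases}\sqrt{(\log k)/k}&\text{if }s=1,\\ 1/\sqrt k&\text{if }s=2.\end{cases}$$

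**Proposition 2.1** *We have*

$$\|w_k-\bar w\|+\sum_{i\le k}\|e_i\|\lesssim\rho_k,\qquad \sum_{i\le k}(\|d_i\|^2+\varepsilon_i)\lesssim\rho_k^2,\qquad \varepsilon_k\lesssim\frac{\rho_k^2}{k^s},\qquad \|e_k\|\lesssim(s-1)\frac{\rho_k}k.$$

*Proof* Put $R=\max_{i\le k}\|w_i-\bar w\|$ and $\rho=\rho_k$. By (2), $\tilde\nu_i\lesssim1+R$ for $i\le k$. Hence $\sum_{i\le k}\varepsilon_i\lesssim\rho^2+\rho R$ and $\sum_{i\le k}\|e_i\|\lesssim\rho+\sqrt{\rho R}$. Summing (5), we get

$$R^2+\sum_{i\le k}\|d_i\|^2\lesssim\rho^2+\rho R+\rho^{1/2}R^{3/2}.$$

Thus $R\lesssim\rho$, and the first two bounds follow. For the others, monotonicity gives $k^s\alpha_k\le\rho^2$ and $k^s\beta_k\le\rho$. □

The main step is to pass from the sum of the squared increments to the last one.

**Proposition 2.2** *If $\rho_k\tau_k\to0$, then $\|d_k\|\lesssim\rho_k\tau_k$.*

This is proved in Appendix C.

### 2.3 Convergence Rate

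**Theorem 2.2** *Under* (H), *with non-increasing tolerances, every run satisfies*

$$\nu_k=O(\rho_k),\qquad D(\check u_k)=O(\rho_k^2/k).$$

*If $\rho_k\tau_k\to0$, then also*

$$p(Ax_k+By_k)=O(\rho_k\tau_k),\qquad |F(u_k)-F(\bar u)|+D(u_k)=O(\rho_k^2\tau_k).$$

*If $(\rho_k)$ is bounded, $w_k$ converges weakly to a saddle point.*

*Proof* Convexity and the descent lemma give

$$f(x_k)-f(x)\le\langle\nabla f(x_{k-1}),x_k-x\rangle+\tfrac{L_f}2\|\Delta x_k\|^2.$$

Add the subgradient inequalities for $q_k$ and $\tilde\nu_k\xi_k$, and use (2) and (3). For every $w=(u,v)$ and $k\ge2$, we obtain

$$\mathcal L(u_k,v)-\mathcal L(u,\tilde v_k)\le-\tfrac1\lambda\langle d_k,\tilde w_k-w\rangle+\langle e_k,u_k-u\rangle+\tfrac{L_f}2\|d_k\|^2+\varepsilon_k.\tag{6}$$

Take $w=\bar w$. Since $\|\tilde w_k-w_k\|=\|\Delta^2v_k\|\le\|d_k\|$ by (H2),

$$0\le D(u_k)\le-\tfrac1\lambda\langle d_k,w_k-\bar w\rangle+O\big(\|d_k\|^2+\rho_k\|e_k\|+\varepsilon_k\big).\tag{7}$$

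The first term on the right is at most $(\|w_{k-1}-\bar w\|^2-\|w_k-\bar w\|^2)/(2\lambda)$. Proposition 2.1 therefore gives $\sum_{i\le k}D(u_i)\lesssim\rho_k^2$, and the convexity of $D$ bounds $D(\check u_k)$.

If $\rho_k\tau_k\to0$, then (7) and Proposition 2.2 give $D(u_k)\lesssim\rho_k^2\tau_k$. The other two bounds follow from

$$F(u_k)-F(\bar u)=D(u_k)-\tfrac1\lambda\langle\bar v,\Delta v_k\rangle,\qquad p(Ax_k+By_k)\le p(z_k)+L_p\|Ku_k\|\lesssim\|d_k\|.$$

If $(\rho_k)$ is bounded, we argue as in [1]. By (5), $\|w_k-\bar w\|$ converges for each saddle point with $\bar\nu>0$. Since $d_k\to0$, every weak cluster point $w^\infty$ satisfies $Ku^\infty=0$, $p(z^\infty)=0$ and $\nu^\infty>0$. Passing to the limit in (6) with $v=0$ gives $F(u^\infty)\le\mathcal L(u,v^\infty)$ for all $u$, so $w^\infty$ is a saddle point. Opial's lemma [16] concludes the proof. □

*Remark 1* In [1, Lemma 2.1], the error term is written without the factor $\tilde\nu_k$. This is harmless for summable tolerances, but the factor is what separates the two columns of each criterion in Theorem 2.1. If the penalty step is solved with tolerance $\beta_k/\tilde\nu_k$, the same proofs apply with $\varepsilon_k=\alpha_k+\beta_k$. It then suffices that both sequences satisfy the condition listed for $\alpha_k$.

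## 3 Worst-Case Examples

### 3.1 Main Result

Set $\Omega_k=\sqrt{k^s\alpha_k}+k^s\beta_k$, so that $\Omega_k\le\rho_k$.

**Theorem 3.1** *Let $3\gamma\lambda^2<1$, let the tolerances be non-increasing, and let $\mathcal N$ be an infinite set of indices along which $\Omega_k\to\infty$. There are a problem with $X=\{0\}$ and a run satisfying* (H), *starting at a saddle point $\bar w$, such that*

$$\nu_N\gtrsim\Omega_N,\qquad D(\check u_N)\gtrsim\frac{\Omega_N^2}N,\qquad p(By_{N-1})\gtrsim\Omega_N\tau_N,\qquad F(u_N)-F(\bar u)\gtrsim\Omega_N^2\tau_N$$

*for infinitely many $N\in\mathcal N$. The spaces $Y$ and $Z$ are infinite-dimensional, and $p$ lies between two positive multiples of $\operatorname{dist}(\cdot,C)$.*

If $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$ with $0\le\min\{a,b\}<s$, then $\rho_k\lesssim\Omega_k$. For such tolerances, all the orders in Theorem 2.2 are attained by a single run.

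In this section and in Appendix D, constants depend only on $\lambda,\gamma,\delta,\alpha_1,\beta_1$. For $c>0$, replacing $(p,\nu_k,\delta,\beta_k)$ by $(cp,\nu_k/c,\delta/c^2,c\beta_k)$ maps runs to runs. We may therefore assume $3\lambda^2(\gamma+\delta)<1$. Write $\omega=\gamma\lambda^2$ and $P=I-\Delta^2$, so that $Pa_k=a_{k-1}+\Delta a_{k-1}$ and $\tilde\mu=P\mu$.

### 3.2 A Family of Problems

A *cell* $m$ consists of a Hilbert space $H_m$, an operator $S_m$ on $H_m$ with $\|S_m\|\le1/2$, and a radius $r_m>0$. We use countably many cells, of two types, and write

$$H=\bigoplus_mH_m=H_{\rm I}\oplus H_{\rm II},\qquad S=\bigoplus_mS_m.$$

For each $n\ge1$, one cell of type II, with $H_m=\mathbb R$, is called the $n$th *loader*. Let $E:\ell^2\to H$ place the $n$th coordinate in this cell.

Take $Y=H\oplus\ell^2$, whose elements we now write as $(y,t)$, and $Z=H\oplus H$, with elements $z=(z',z'')$. For $\eta\in\{0,1/2\}$, define

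$$B(y,t)=(Sy+\tfrac12Et,\ \eta y),\qquad p(z)=\|z'_{\rm I}\|+\|z'_{\rm II}\|+\operatorname{dist}(z'',C''),$$

where $C''=\{h\in H:\|h^m\|\le\kappa_0r_m\text{ for all }m\}$ and $\kappa_0$ is fixed below. Then $\|B\|\le1$ and $L_p\le\sqrt3$, so (H2) holds. Also, $\operatorname{dist}(\cdot,C)\le p\le\sqrt3\operatorname{dist}(\cdot,C)$.

The cells are partitioned into finite *blocks*, and $t^n$ belongs to the block of the $n$th loader. The objective $g$ is a sum of functions of single blocks. Each is convex, lower-semicontinuous, nonnegative, zero at the origin, and infinite unless $\|y^m\|\le r_m$ for all its cells. Thus the point $w_0$ with $u_0=0$, $\mu_0=0$ and $\nu_0=1$ is a saddle point. With $\bar w=w_0$, we have $F(\bar u)=0$ and $D\ge g$. We put $w_k=w_0$ for $k<0$.

Errors are generated by *forces* $\phi_k\in H$, each supported on finitely many cells, in one of two modes:

– *Mode $\alpha$.* Take $\eta=0$, and add $\lambda\phi_k$ to the $H$-component of $\tilde y_k$.

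– *Mode $\beta$.* Take $\eta=1/2$, and add $\lambda\phi_k$ to $\tilde z''_k$.

Both proximal maps are then evaluated exactly. Set $(\phi^y,\phi^z)=(\phi,0)$ in mode $\alpha$ and $(0,\phi)$ in mode $\beta$. Define

$$\operatorname{cost}(\phi)=\sum_mr_m\|\phi^m\|\quad\text{if }s=1,\qquad \operatorname{cost}(\phi)=\|\phi\|^2\quad\text{if }s=2.$$

**Lemma 3.1** *There are constants $\kappa_0,\kappa_1$ such that the following hold whenever $\|\phi_k^m\|\le r_m$ for all $k,m$.*

(i) *$z''_k\in C''$ and $\Delta z''_k=\lambda(\tilde\mu''_k+\phi^z_k)$.*

(ii) *In each block, the component of $(u_k,\mu_k)$ has norm at most $2\lambda\sum_{i\le k}\|\phi_i^{\rm block}\|$.*

(iii) *Step $k$ meets the error criterion if $\kappa_1\operatorname{cost}(\phi_k)\le\alpha_k$ in mode $\alpha$, or if $\kappa_1\operatorname{cost}(\phi_k)\le\nu_{k-1}\beta_k$ and $\|\phi_k\|\le\nu_{k-1}$ in mode $\beta$.*

*Proof* (i) The stated recursion, together with $\Delta\mu''=\gamma\lambda(\eta y-z'')$, gives

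$$(\Delta^2+\omega P)z''=\omega\eta Py+\lambda\Delta\phi^z.$$

Its characteristic roots have modulus $\sqrt{1-\omega}<1$, and the right-hand side is $O(r_m)$ in cell $m$. Its solution thus stays in $C''$ if $\kappa_0$ is large. The proximal map of $\operatorname{dist}(\cdot,C'')$ fixes $C''$, so (i) follows by induction.

(ii) Restrict all variables to the block, noting that $K$ is block diagonal, and put $\hat w=(u,\mu)$. The exact subgradients of $g$ and $p$ have nonnegative inner products with the corresponding block variables. Hence $\langle\Delta\hat w_k,(u_k,\tilde\mu_k)\rangle\le\lambda\|\phi_k\|\|\hat w_k\|$. Since $\tilde\mu_k=\mu_k-\gamma\lambda K\Delta u_k$, twice the left-hand side is at least

$$\|\hat w_k\|^2-\|\hat w_{k-1}\|^2+\|\Delta u_k\|^2-\omega\|K\Delta u_k\|^2.$$

As $\omega\|K\|^2\le1$, we deduce $\|\hat w_k\|\le\|\hat w_{k-1}\|+2\lambda\|\phi_k\|$.

(iii) Let $s=2$. The force is a subgradient, at the new point, of a $\lambda^{-1}$-strongly convex function: the proximal objective, multiplied by $\tilde\nu_k$ in mode $\beta$. The suboptimality for this function is at most $\lambda\|\phi_k\|^2/2$.

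Let $s=1$. In mode $\alpha$, subtracting $\phi_k$ from an exact subgradient changes the subgradient inequality by at most $2\operatorname{cost}(\phi_k)$ on $\operatorname{dom}g$. In mode $\beta$, put $\xi=-\phi_k/\tilde\nu_k$, so that $\|\xi\|\le1$. If $\Pi$ is the projection onto $C''$, then for all $h\in H$,

$$\operatorname{dist}(h,C'')\ge\langle\xi,h-\Pi h\rangle\ge\langle\xi,h-z''_k\rangle-2\kappa_0\operatorname{cost}(\phi_k)/\tilde\nu_k.$$

It suffices to take $\kappa_1=\max\{2,2\kappa_0,\lambda/2\}$. □

### 3.3 Raising the Penalty Multiplier

Let $\kappa_2\ge1$ be a constant, let $\Lambda>0$, and let $T\ge16\kappa_2$ be an integer. A *pump of level $\Lambda$ and duration $T$* is a block made of one cell of type I, with $H_m=\mathbb R$ and $S_m=b:=\kappa_2/T$. It receives the force $\phi=16b\Lambda$ during $T$ consecutive steps, and no force otherwise. Its radius is $r_m=(1+3\lambda T)\phi$, and its objective is the indicator of $[-r_m,r_m]$. Thus $\phi\le\Lambda$ and $\operatorname{cost}(\phi)\lesssim\Lambda^2/T^s$.

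**Lemma 3.2** *If $\kappa_2$ is large enough, then $\nu_k\ge2\Lambda$ at the last of these steps.*

*Proof* Suppose not. Then $\tilde\nu_k\le4\Lambda$ throughout. By Lemma 3.1(ii), the constraint $|y|\le r_m$ is inactive. Within the cell, put $Q=y+bz'+\eta z''$. The multipliers $\tilde\mu$ cancel in its increments, so for some $|\xi_k|\le1$,

$$\Delta Q_k=\lambda(\phi^y+\eta\phi^z-b\tilde\nu_k\xi_k)\ge\lambda\phi/4.$$

Summing over the $T$ steps gives $b\sum Q_k\ge\lambda\kappa_2T\phi/8$. On the other hand,

$$bQ=(1+b^2+\eta^2)z'+(1+\eta^2)(by-z')-b\eta(\eta y-z'').$$

Here $by-z'=\Delta\mu'/(\gamma\lambda)$ and $\eta y-z''=\Delta\mu''/(\gamma\lambda)$. Lemma 3.1(ii) then gives $b\sum Q_k\le2\sum|z'_k|+6T\phi/\sqrt\gamma$. Since $T\phi=16\kappa_2\Lambda$, the multiplier $\nu$ increases by at least

$$\delta\lambda\sum|z'_k|\ge8\delta\lambda\kappa_2\Big(\frac{\lambda\kappa_2}8-\frac6{\sqrt\gamma}\Big)\Lambda.$$

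This exceeds $2\Lambda$ for large $\kappa_2$, a contradiction. □

### 3.4 Concentrating the Errors on One Step

The *free motion* of a cell is the solution, starting from rest, of

$$\begin{aligned}\Delta y&=\lambda(\phi^y-S^*P\mu'-\eta P\mu''),&\qquad\Delta\mu'&=\gamma\lambda Sy,\\ \Delta z''&=\lambda(\phi^z+P\mu''),&\Delta\mu''&=\gamma\lambda(\eta y-z'').\end{aligned}\tag{8}$$

This is the forced iteration when $z'=0$, $t=0$ and the objective does not act on the cell.

**Lemma 3.3** *Let $N$ be large and $R>0$. In either mode, there are finitely many cells, forces on them that vanish for $k\notin(N/2,N]$, and a unit vector $\psi$, whose free motion has the following properties.*

(i) *$\|\phi^m_k\|\le r_m$, $\ \operatorname{cost}(\phi_k)\lesssim R^2/N^s$ and $\sum_k\|\phi_k\|\lesssim R$.*

(ii) *In one cell with $H_m=\mathbb R$, the loader, $\tilde\mu'_k\ge\tilde\mu'_N$ for $k\le N$, and $\Gamma:=-\tilde\mu'_N/2\gtrsim R$.*

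(iii) *$\Theta:=\langle\psi,y_{N-1}\rangle\ge\langle\psi,y_k\rangle$ for all $k<N$, and $\Xi:=\langle\psi,y_N\rangle-\Theta\gtrsim R\tau_N$.*

(iv) *The points $y_k$, for $k<N$, and the point $y_N-\frac12\Xi\psi$ have norm at most $r_m$ in each cell $m$.*

(v) *$\|Sy_{N-1}\|\gtrsim R\tau_N$.*

The construction is in Appendix D. By (iii), the motion stays in a half-space until step $N$, and then leaves it with a large velocity.

### 3.5 Proofs of the Main Results

*Proof of Theorem 3.1.* After shrinking $\mathcal N$, either $\alpha_N\ge\Omega_N^2/(4N^s)$ for all $N\in\mathcal N$, or $\beta_N\ge\Omega_N/(2N^s)$ for all $N\in\mathcal N$. Use mode $\alpha$ in the first case and mode $\beta$ in the second. Choose $N_n\in\mathcal N$ with $N_1$ large, $N_{n+1}\ge4N_n$ and $\Omega_{N_{n+1}}\ge2\Omega_{N_n}$.

Stage $n$ uses new blocks and applies forces only during $(N_n/4,N_n]$. Write $N=N_n$ and $\Omega=\Omega_N$. By Lemma 3.1(iii), a step $k\le N$ meets the error criterion if, for some $\Lambda\le\Omega$,

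$$\|\phi_k\|\le\Lambda\le\nu_{k-1}\qquad\text{and}\qquad\operatorname{cost}(\phi_k)\le\frac{\Lambda\Omega}{4\kappa_1N^s}.\tag{9}$$

*First part of a stage.* Starting just after $N/4$, run consecutive pumps of levels $\Lambda=1,2,4,\dots$, as long as $\Lambda\le c_1\Omega$, with durations $T=\lceil\kappa_3N(\Lambda/\Omega)^{1/s}\rceil$. Since $\Omega\lesssim N^s$, a large $\kappa_3$ ensures $T\ge16\kappa_2$ and the cost bound in (9). Lemma 3.2 shows inductively that $\nu_{k-1}\ge\Lambda$ during the pump of level $\Lambda$. The total duration is $O(\kappa_3c_1^{1/s}N)$, which is at most $N/8$ for a small $c_1\le1$. Hence

$$\nu_k\ge c_1\Omega\qquad\text{for all }k\ge\lfloor N/2\rfloor.\tag{10}$$

*Second part of a stage.* Put $R=c_2\Omega$, with $c_2>0$ to be chosen, and introduce two blocks of type II. The first consists of the cells and forces of Lemma 3.3, together with $t=t^n$. Its objective is $\Gamma t$ on the set

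$$G=\{(y,t):\ t\ge0,\ \ t\ge\langle\psi,y\rangle-\Theta,\ \ \|y^m\|\le r_m\text{ for all }m\},$$

and $+\infty$ elsewhere. This set contains the origin, because $\Theta\ge\langle\psi,y_0\rangle=0$.

The second block is one cell with $H_m=\mathbb R$, $S_m=0$ and $r_m=(1+2\lambda)R$. Its objective is $y^2/(16\lambda N)$ on $[-r_m,r_m]$, and it receives the force $R/N$ for $N/2<k\le N$.

The forces on these two blocks have norm $O(R)$ and cost $O(R^2/N^s)$. For small $c_2$, they satisfy (9) with $\Lambda=c_1\Omega$. We have thus defined a problem and a run.

We claim that $z'_{\rm II}$ vanishes identically. This is clear up to time $N_1/2$. For later $k$, let $n$ be the last stage with $N_n/2<k$. By Lemma 3.1(ii),

$$\|\tilde\mu'_{{\rm II},k}\|\lesssim c_2\sum_{j\le n}\Omega_{N_j}\le2c_2\Omega_{N_n}.$$

For small $c_2$, (10) gives $\|\tilde\mu'_{{\rm II},k}\|\le\tilde\nu_k$. The proximal map of $\lambda\tilde\nu_k\|\cdot\|$ then sends $\lambda\tilde\mu'_{{\rm II},k}$ to zero, and the claim follows by induction.

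*Objective value and feasibility.* Consider the first block of type II in stage $n$, and denote its free motion by $y^\circ_k$. Suppose the block follows this motion, with $t=0$, up to step $k-1<N$. Its next iterate is the projection onto $G$ of

$$\big(y^\circ_k,\ -\lambda(\Gamma+\tfrac12\tilde\mu'_k)\big),$$

where $\tilde\mu'_k$ is the multiplier of the loader. By Lemma 3.3(ii), the last coordinate is nonpositive, and it is zero for $k=N$.

If $k<N$, the projection onto the half-space $\{t\ge0\}$ is $(y_k^\circ,0)$. This point lies in $G$, so it is also the projection onto $G$, and the induction continues.

If $k=N$, the projection onto the half-space $\{t\ge\langle\psi,y\rangle-\Theta\}$ is $(y^\circ_N-\frac12\Xi\psi,\frac12\Xi)$, which again lies in $G$. All other blocks have nonnegative objective values, so

$$F(u_N)\ge\tfrac12\Gamma\Xi\gtrsim\Omega^2\tau_N.$$

The bound on the infeasibility at step $N-1$ follows from Lemma 3.3(v).

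*Averaged gap.* In the second block, $|y_k|\le2\lambda R$ by Lemma 3.1(ii). The derivative of its objective is therefore at most $R/(4N)$, and $\Delta(y+\eta z'')_k\ge\lambda R/(4N)$ for $N/2<k\le N$. It follows that

$$\frac{\lambda RN}{32}\le\sum_{k\le N}(y_k+\eta z''_k)=(1+\eta^2)\sum_{k\le N}y_k-\frac{\eta\mu''_N}{\gamma\lambda}.$$

Since $|\mu''_N|\lesssim R$, the average of the $y_k$ is $\gtrsim R$. Hence $D(\check u_N)\gtrsim\Omega^2/N$. □

*Proof of Theorem 2.1.* For the last three rows, let $\varphi_k$ be $\tau_k^{-1/2}$, $\tau_k^{-1}$ and $\sqrt k$, respectively. The conditions in the table say exactly that $\Omega_k=o(\varphi_k)$. Since $\sum_{2\le i\le k}\varphi_i^c/i\lesssim\varphi_k^c$ for each $c>0$, they imply $\rho_k=o(\varphi_k)$, and Theorem 2.2 applies. If they fail, then $\Omega_k\gtrsim\varphi_k$ along an infinite set, and Theorem 3.1 provides a counterexample.

For the first row, sufficiency is in Theorem 2.2. Suppose $\sum\alpha_k^{1/s}=\infty$ or $\sum\beta_k^{1/s}=\infty$, and select the corresponding mode. Use no $t$-variables and a single cell, with $H_m=\mathbb R$, $S_m=0$, $r_m=1$ and the indicator of $[-1,1]$ as objective. Forces of size $\min\{1,(\alpha_k/\kappa_1)^{1/s}\}$, or $\min\{1,(\beta_k/\kappa_1)^{1/s}\}$, meet the criterion and are not summable. While the force is positive and $y_k<1$, we have $\Delta(y+\eta z'')_k\ge\lambda\phi_k/2$. As $y+\eta z''$ is bounded, $y_k$ must reach $1$. Reverse the force until $y_k=-1$, and repeat. This run does not converge. □

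## 4 Conclusions

For a constant step size and non-increasing tolerances, the summability conditions of [1] are exactly those required for convergence of the iterates. Objective values, feasibility and the averaged gap tolerate larger errors, up to the thresholds of Theorem 2.1. In each of these three cases, the penalty step needs more accuracy than the objective step. Dividing its tolerance by the current multiplier removes this extra requirement.

The examples for these three properties use infinite-dimensional spaces and adversarial errors. We have not determined the thresholds in a fixed finite dimension, for variable step sizes, or for the errors produced by a particular inner solver.

## Appendix A: An Auxiliary Result

**Lemma A.1** *Let $w_0,\dots,w_n$, with $n\ge1$, lie in a Hilbert space, and set $a_l(m)=(w_m-w_{m-l})/l$. Let $\sigma\in(0,1]$ and let $\bar l$ be a power of two. Suppose that, for each $l\in\{1,2,4,\dots\}$ with $l<\bar l$, there is $\theta_l\ge0$ such that*

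$$l\big(\|a_l(m)\|^2-\|a_l(m-l)\|^2\big)+\sigma\|a_l(m)-a_l(m-l)\|^2\le\theta_l\qquad(2l\le m\le n).\tag{11}$$

*Then*

$$\|\Delta w_n\|^2\le\max\Big\{\frac2n\sum_{i=1}^n\|\Delta w_i\|^2,\ \max_{i,j}\frac{\|w_i-w_j\|^2}{\bar l^{\,2}}\Big\}+\frac1\sigma\sum_l\theta_l.$$

*Proof* Start from $(l,m)=(1,n)$, and repeat the following while $l<\bar l$ and $m\ge2l$. Write $a=a_l(m)$ and $a^-=a_l(m-l)$. If $\|a^-\|\ge\|a\|$, move to $(l,m-l)$. Otherwise, move to $(2l,m)$. In the second case, both terms in (11) are nonnegative, so

$$\|a_{2l}(m)\|^2=\|a\|^2-\tfrac12(\|a\|^2-\|a^-\|^2)-\tfrac14\|a-a^-\|^2\ge\|a\|^2-\theta_l/\sigma.$$

Every visited pair thus satisfies $\|a_l(m)\|^2\ge U:=\|\Delta w_n\|^2-\sigma^{-1}\sum_l\theta_l$.

If the process stops with $l=\bar l$, we are done. Otherwise, it stops with $m<2l$. Collect the intervals $(m-l,m]$ from which a move of the first kind was made, and the final one. They are disjoint and cover at least $n/2$ indices. On each, $\sum\|\Delta w_i\|^2\ge l\|a_l(m)\|^2\ge lU$. Adding these inequalities completes the proof. □

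## Appendix B: Proof of Lemma 2.1

Write $[a]=a_i-a_j$ for any sequence. Since $\nabla f$ is $L_f^{-1}$-cocoercive [16],

$$\langle\nabla f(x_{i-1})-\nabla f(x_{j-1}),[x]\rangle\ge-\tfrac{L_f}4\|[\Delta x]\|^2.$$

We also have $\langle[q],[y]\rangle\ge-\alpha_i-\alpha_j$ and

$$[p(z)]\,[\tilde\nu]-\langle[\tilde\nu\xi],[z]\rangle=\tilde\nu_i(\beta_i-b_{ij})+\tilde\nu_j(\beta_j-b_{ji}).$$

Combine these relations with (2) and (3). The terms containing $K$ cancel, leaving

$$\tfrac1\lambda\langle[d],[\tilde w]\rangle\le\langle[e],[u]\rangle+\tfrac{L_f}4\|[\Delta x]\|^2+\varepsilon_i+\varepsilon_j-\nu_0(b_{ij}+b_{ji}).$$

Next, $\tilde w=w-(0,\Delta^2v)$ and Young's inequality give

$$2\langle[d],[\tilde w]\rangle\ge\|[w]\|^2-\|w_{i-1}-w_{j-1}\|^2+\|[\Delta u]\|^2+\sigma\|[\Delta v]\|^2-\frac{\|[\Delta^2v]\|^2}{1-\sigma}.$$

Here

$$\|[\Delta^2v]\|^2\le\gamma\lambda^2\|K[\Delta u]\|^2+\delta\lambda^2L_p^2\|[\Delta z]\|^2+\delta\lambda^2\chi_{ij}.$$

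By (H2), for small $\sigma$ and every $u=(x,y,z)$,

$$\frac{\lambda L_f}2\|x\|^2+\frac{\gamma\lambda^2\|Ku\|^2+\delta\lambda^2L_p^2\|z\|^2}{1-\sigma}\le(1-\sigma)\|u\|^2.$$

Together, these inequalities prove (4).

For (5), let the index $j$ refer instead to the constant exact run $\bar w$, and discard the nonnegative terms $\tilde\nu_ib_{ij}$ and $\bar\nu b_{ji}$. In this case $\chi_{ij}=0$, because $p$ is Lipschitz. □

## Appendix C: Proof of Proposition 2.2

Fix a large $N$, and write $\rho=\rho_N$ and $V=\rho_N\tau_N$. Let $T=\frac8N\sum_{i\le N}\|d_i\|^2$, so that $T\lesssim V^2$. We may assume $T>0$.

*Step 1: A good starting index.* Let $k_0$ maximize $\sum_{i\le k}\|d_i\|^2-Tk$ over the integers $k\in[N/2,N]$. Then $k_0\le\lceil N/2\rceil+N/8<N$, and

$$\sum_{k_0<i\le k}\|d_i\|^2\le T(k-k_0)\qquad(k_0<k\le N).\tag{12}$$

Put $M_k=\max_{k_0<i\le k}\|d_i\|$. We shall find constants $c_0,c_*>0$, independent of $N$, such that

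$$M_k\le c_0\quad\Longrightarrow\quad M_k\le c_*V\qquad(k_0<k\le N).\tag{13}$$

Fix such a $k$ and write $M=M_k$.

*Step 2: The nonlinear term.* Let $i,j\in(k_0,k]$ and $h_i=b_{i,i-1}$. Expanding all four values of $p$ around $z_i$, we find

$$\pi_{ij}=\langle\xi_i,\Delta z_i-\Delta z_j\rangle+b_{ii}-b_{i,i-1}-b_{ij}+b_{i,j-1}\ge-L_p\|\Delta z_i-\Delta z_j\|-h_i-b_{ij}.$$

Since $\pi_{ji}=-\pi_{ij}$ and $|\pi_{ij}|\le2L_pM$, it follows that

$$\chi_{ij}\le2|\pi_{ij}|\big(|\pi_{ij}|-L_p\|\Delta z_i-\Delta z_j\|\big)_+\le4L_pM(b_{ij}+b_{ji}+h_i+h_j).$$

Set $\kappa=8\delta\lambda^2L_p$, and take $c_0\le1$ with $\kappa c_0\le\lambda\nu_0/4$. Define

$$E_l=\frac{\rho^2}{N^s}+(s-1)\frac{lM\rho}N.$$

For $j<i$, we have $\|u_i-u_j\|\le(i-j)M$. Thus (4) and Proposition 2.1 yield

$$\|w_i-w_j\|^2-\|w_{i-1}-w_{j-1}\|^2+\sigma\|d_i-d_j\|^2+\lambda\nu_0b_{ij}\le O(E_{i-j})+\kappa M(h_i+h_j).\tag{14}$$

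Take $j=i-1$, and sum over an interval $I\subset[k_0+2,k]$. The first two terms telescope. The terms $h_i$ on the right are absorbed on the left, except one boundary term. That term is controlled by $h_i\le2L_pM+\beta_i$ and $\beta_i\le\varepsilon_i/\nu_0$. We obtain

$$\sum_{i\in I}h_i\lesssim M^2+|I|E_1.\tag{15}$$

*Step 3: Dyadic lags.* Suppose $k\ge k_0+2$. For $k_0+1+2l\le m\le k$, sum (14) over $m-l<i\le m$ with $j=i-l$. By (15) and the Cauchy–Schwarz inequality, the points $w_{k_0+1},\dots,w_k$ satisfy (11) with

$$\theta_l\lesssim E_l+M^3/l.$$

Choose $\bar l\in[\sqrt N,2\sqrt N)$. Then

$$\sum_l\theta_l\lesssim\frac{\rho^2\log N}{N^s}+(s-1)\frac{M\rho}{\sqrt N}+M^3\lesssim V^2+MV+M^3.$$

Both terms of the maximum in Lemma A.1 are $O(V^2)$, by (12) and Proposition 2.1. Hence $\|d_k\|^2\lesssim V^2+MV+M^3$. This also holds for $k=k_0+1$, by (12). Applying it to all indices in $(k_0,k]$ gives $M^2\lesssim V^2+MV+M^3$, which proves (13) for small $c_0$.

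*Step 4: Continuation.* Without any smallness assumption, the Lipschitz continuity of $p$ gives

$$\chi_{i,i-1}\le4L_p^2\|d_{i-1}\|(\|d_i\|+\|d_{i-1}\|).$$

So (4), with $j=i-1$, implies $\|d_i\|\lesssim\|d_{i-1}\|+V$ for $k_0+2\le i\le N$. We know that $M_{k_0+1}\lesssim V$. If $M_k\le c_*V$, then $M_{k+1}\lesssim V$. Since $V\to0$, these quantities are below $c_0$ for large $N$. By (13) and induction, $M_N\le c_*V$. □

## Appendix D: Proof of Lemma 3.3

*Step 1: Prescribing a free motion.* Fix a cell, write $S=S_m$, and let $(W_k)$ be a sequence in $H_m$ that vanishes for $k\le N/2$. Put

$$\mathcal D=\Delta^2+\omega S^*SP,\qquad y=\Delta PW,\qquad \mu'=\gamma\lambda SPW.$$

In mode $\alpha$, set $z''=\mu''=0$ and $\lambda\phi=P\mathcal DW$. In mode $\beta$, set

$$\mu''=-\frac{\mathcal DW}{\lambda\eta},\qquad z''=\eta y-\frac{\Delta\mu''}{\gamma\lambda},\qquad \lambda\eta\,\phi=P(\mathcal D+\eta^2\Delta^2)W+\frac1\omega\Delta^2\mathcal DW.$$

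Substitution shows that these sequences solve (8). We use them for $k\le N$, and set $\phi_k=0$ afterwards. The force $\phi_k$ depends only on $W_{k-4},\dots,W_k$. With $\Box=(1+\eta^2)\Delta^2+\omega S^*S$, the identity $P=I-\Delta^2$ gives

$$\|\phi_k\|\lesssim\max_{i\le k}\big(\|\Box W_i\|+\|\Delta^3W_i\|+\|S^*S\Delta W_i\|\big).\tag{16}$$

Let $a=R/\sqrt N$. Each cell below has a *scale* $\ell\ge1$, and satisfies

$$\|y_k\|\lesssim a\ell,\qquad \|\phi_k\|\lesssim a/\ell\qquad(k\le N).\tag{17}$$

Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$.

*Step 2: The loader.* Take $H_m=\mathbb R$, $S=1/N$, $\ell=\sqrt N$ and

$$W_k=-\frac RN\,(k-\lceil N/2\rceil)_+^2.$$

Then (17) follows from (16). Moreover,

$$\tilde\mu'_k=\frac{\gamma\lambda}NP^2W_k=\frac{\gamma\lambda}N(W+2\Delta W+\Delta^2W)_{k-2}.$$

The three sequences on the right are nonpositive and non-increasing, and $-W_{N-2}\gtrsim RN$. This proves (ii).

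*Step 3: A traveling wave.* Take $H_m=L^2(\mathbb R)$, $(Sh)(x)=\frac14(h(x)-h(x-1))$ and $\ell=\sqrt N$. Put $c=\frac14\sqrt{\omega/(1+\eta^2)}$. Fix a compactly supported $C^3$ function $\Psi$ with $\Psi(x)=(1-x)_+^4$ for $x\ge0$, and define

$$W_k(x)=a\ell^{3/2}\,\vartheta(k/N)\,\Psi\Big(\frac{x+c(N-k)}\ell\Big).$$

Regard $k$ as a real variable. The derivatives of $W$ of order $j\le3$ have norm $O(a\ell^{2-j})$ in $L^2$. By Taylor's formula,

$$\Box W=(1+\eta^2)(\partial_k^2-c^2\partial_x^2)W+O(a/\ell).$$

In the first term, only contributions containing a derivative of $\vartheta$ remain, and they are $O(a/\ell)$. Hence (17) holds. Similarly, $Sy=\frac14\partial_x\partial_kW+O(a/\ell)$, so

$$\|Sy_{N-1}\|\gtrsim a.\tag{18}$$

Let $\psi_0=\ell^{-1/2}\mathbf 1_{[0,\ell]}$. For large $N$ and all $k\le N$,

$$\langle\psi_0,W_k\rangle=\frac{a\ell^2}5\Big(1-\frac{c(N-k)}\ell\Big)_+^5.$$

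The first three derivatives of this function of $k$ are nonnegative, and $\Delta y_k=(\Delta^2W+\Delta^3W)_{k-1}$. Therefore

$$0\le\langle\psi_0,\Delta y_k\rangle\lesssim a\quad(k\le N),\qquad \langle\psi_0,\Delta y_k\rangle\gtrsim a\quad(0\le N-k\le\sqrt N).\tag{19}$$

*Step 4: Oscillators.* These cells are used only if $s=1$. Let $\ell_0\ge4$ be a large constant. For each power of two $\ell\in[\ell_0,N^{1/5}]$, put $\theta=1/\ell$ and $\zeta=e^{\mathrm i\theta}\cos\theta$. Take $H_m=\mathbb R$, and define $S>0$ by

$$(\omega S^2-\sin^2\theta)\Big(1-\frac{\sin^2\theta}\omega\Big)=\eta^2\sin^2\theta.\tag{20}$$

Then $S$ is of order $1/\ell$, and $S\le1/2$ if $\ell_0$ is large. On the sequence $(\zeta^k)$, the operators $\Delta$ and $P$ act as multiplication by $\mathrm i\tan\theta$ and $\sec^2\theta$. By (20), the force assigned to this sequence in Step 1 is zero, in either mode. Set

$$W_k=-a\ell^2\,\vartheta\Big(2-\frac{N-k}{\ell^2}\Big)\operatorname{Re}\big(e^{\mathrm i\pi/4}\zeta^{k-N}\big).$$

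The force now vanishes unless $\ell^2<N-k<2\ell^2$. These time intervals are disjoint for different oscillators.

For $0\le N-k\le2\ell^2$, we have $1\le|\zeta^{k-N}|\lesssim1$ and $\Box\zeta^{k-N}=O(\ell^{-4})$. Each difference of the exponential contributes a factor $O(\ell^{-1})$, and each difference of the cutoff a factor $O(\ell^{-2})$. The product rule and (16) give (17).

For $0\le N-k\le\ell$,

$$y_k=a\ell^2\tan\theta\sec^2\theta\,\operatorname{Im}\big(e^{\mathrm i\pi/4}\zeta^{k-N}\big),\qquad \Delta y_k=a\ell^2\tan^2\theta\sec^2\theta\,\operatorname{Re}\big(e^{\mathrm i\pi/4}\zeta^{k-N}\big).$$

The argument of the complex number is $\pi/4-(N-k)/\ell$. Consequently,

$$a/\sqrt2\le\Delta y_k\lesssim a\quad(0\le N-k\le\ell),\qquad Sy_{N-1}\gtrsim a.\tag{21}$$

*Step 5: Assembly.* Let $J$ be the number of oscillators. For both values of $s$, the quantity $a\sqrt{1+J}$ is of order $R\tau_N$. Thus (v) follows from (18) and (21).

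Let $\psi_1$ have component $\kappa_4\psi_0$ in the wave, $1$ in each oscillator and $0$ in the loader, and put $\psi=\psi_1/\|\psi_1\|$. For $j\ge1$, consider the contributions to $\langle\psi_1,y_{N-1}-y_{N-1-j}\rangle$:

– By (21), the oscillators with $\ell\ge j$ contribute nonnegatively.

– By (17), those with $\ell<j$ contribute $O(a\min\{j,N^{1/5}\})$ in total, since their scales form a geometric sequence.

– By (19), the wave contributes at least a constant times $\kappa_4a\min\{j,\sqrt N\}$.

For a large constant $\kappa_4$, the sum is nonnegative. Furthermore, $\langle\psi_1,\Delta y_N\rangle$ is of order $a(1+J)$, and $\|\psi_1\|^2=\kappa_4^2+J$. Hence $\Xi$ is of order $a\sqrt{1+J}$, which proves (iii).

The vector $\Xi\psi$ has norm $O(a)$ in each cell. Choose $r_m=\kappa_5a\ell$, where $\ell$ is the scale of the cell and $\kappa_5$ is large. Then (17) gives (iv) and $\|\phi_k^m\|\le r_m$.

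It remains to check the last two bounds in (i). At each step, forces act only on the loader, the wave and at most one oscillator. If $s=1$, each of these costs $O(a\ell\cdot a/\ell)=O(R^2/N)$. If $s=2$, there are no oscillators, and the cost is $O(a^2/N)=O(R^2/N^2)$. Finally, a cell of scale $\ell$ is forced during $O(\ell^2)$ steps, so

$$\sum_k\|\phi_k\|\lesssim a\sum_{\text{cells}}\ell\lesssim a\sqrt N=R.\qquad\square$$
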